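# Explainable Sparse Cuts with Arbitrary Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Argov and Wagner base explainable clustering on a geometric Cheeger inequality, which finds a low-conductance coordinate cut in a graph with short edges. They also describe earlier algorithms as non-uniform sparsest cut problems in two graphs. We ask whether the inequality has a counterpart for two arbitrary graphs. Some halfspace always has sparsity at most the ratio of the graphs' mean edge lengths, and we study how much is lost when the cut must be explainable. If the demand graph touches $k$ points, a single coordinate cut loses exactly $\sqrt{k-1}$ in the worst case. A conjunction of thresholds loses only $O(\sqrt{\log k\log\log k})$, in every dimension, and can be found deterministically in polynomial time. A loss of $\Omega(\sqrt{\log k})$ is unavoidable. In $\ell_p$, the loss is $(\log k)^{1-1/p}$ up to the same power of $\log\log k$. Rules on $r$ features lose $\sqrt{k/r}$ up to logarithmic factors, and for rank-one demands the loss of a rule is constant.

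## 1 Introduction

In the model of Moshkovitz et al. [2], a clustering of $X\subset\mathbb R^d$ is explainable if a decision tree produces it by comparing single coordinates to thresholds. Each node of the tree is described by a *rule*, that is, a conjunction of conditions $x_j\le\tau$ or $x_j>\tau$. The points satisfying a rule form an axis-parallel box.

Argov and Wagner [1] connect this model to graph partitioning in two ways. First, building on [3, 4], they show that every graph $G$ on $X$ has a coordinate cut of conductance

$$O\left(\sqrt{\frac{\mathbb E_{\rm adj}\|x-y\|_2^2}{\mathbb E_{\rm all}\|x-y\|_2^2}}\right),\tag{1}$$

where the numerator samples an edge and the denominator samples two independent vertices by degree. Second, they interpret IMM [2], EMN [6] and CART through Trevisan's non-uniform sparsest cut problem [5]. There, a graph $G$ records the pairs that should stay together, and a *demand graph* $H$ records the pairs that should be separated.

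The inequality (1) concerns one particular demand graph, the degree-weighted clique. This suggests a question: *if the edges of $G$ are short compared with those of an arbitrary $H$, is there an explainable cut that is sparse for the pair $(G,H)$?*

**Limitations of current methods.** Squared lengths cannot serve as the benchmark for general $H$, even if all cuts are allowed [5, Section 5.4]. Mean lengths can. A random hyperplane separates two points with probability proportional to their distance, so some halfspace has sparsity at most the ratio of mean edge lengths. However, a halfspace may involve every feature. Random coordinate cuts lose a factor of $\sqrt d$ against the same benchmark.

Another route is to embed the points into a random hierarchical partition whose distances dominate the original ones. This route cannot give a loss below $\Omega(\log k)$ for $k$ points, even on a line [8].

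**Our results.** Let $k$ be the number of non-isolated vertices of $H$. The *loss* of a cut is its sparsity divided by the ratio of mean edge lengths. We obtain the following worst-case losses in Euclidean space. None depends on $d$ or on the number of other points.

| Explanation | Demands | Lower bound | Upper bound |
|---|---|---|---|
| One coordinate cut | arbitrary | $\sqrt{k-1}$ | $\sqrt{k-1}$ |
| Rule on $r\le k$ features | arbitrary | $\Omega(\sqrt{k/r})$ | $O(\sqrt{(k/r)\log k\log\log k})$ |
| Any rule | arbitrary | $\Omega(\sqrt{\log k})$ | $O(\sqrt{\log k\log\log k})$ |
| Any rule | rank one | $1$ | $16$ |

The third row is our main result, and it extends to every $\ell_p$. In effect, the dimension in the elementary bound $d^{1-1/p}$ can be replaced by $\log k\log\log k$, with no rotation or mixing of features. The proof constructs a random threshold tree that approximates distances in expectation without dominating them.

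### 1.1 Related Work

The link between sparse cuts and representations of a metric by cuts is due to Linial, London and Rabinovich [7]. For arbitrary cuts, Euclidean space incurs no loss. The difficulty here comes from restricting the cuts to boxes in given coordinates. We know of no earlier dimension-free bound for this problem.

Dominating tree embeddings of general metrics have optimal stretch $\Theta(\log k)$ [8, 9], but their cuts are not axis-parallel. Among axis-parallel trees, random cut forests have stretch depending on the dimension and the spread [10]. Guha [11] recently replaced ambient by affine dimension $h$, obtaining Euclidean stretch $O(h^2\log h)$ times the logarithm of the spread. Chen et al. [12] use data-dependent weights on quadtrees to reduce dimension dependence in $\ell_1$.

The closest dimension-free results concern explainable $k$-medians in $\ell_2$. Makarychev and Shan [13] bound its price between $\Omega(\log k)$ and $\tilde O(\log^{3/2}k)$. Makarychev, Papanikolaou and Shan [14] improve the upper bound to $\tilde O(\log^{5/4}k)$ and treat all finite $p$. That objective measures the distance to an assigned center and differs from ours.

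We borrow several ideas:

- Our tree targets a farthest pair, as does the modified IMM of [1].
- Lemma 2.3 combines exponential densities [8] with the doubly exponential size classes of Seymour [15] and Indyk [16].
- Charging scales to the logarithm of a cardinality follows [9, 17]. The coordinatewise accounting was suggested by AdaGrad [18].
- The main lower bound uses a diamond graph, as in [19].
- Section 3.2 uses leverage-score sampling [20]. The threshold density in the proof of Theorem 3.3 is the one from Cheeger's inequality, also used in [21].

## 2 Sparse Cuts by Rules

Let $X\subset\mathbb R^d$ have $n$ points. Let $G,H$ be undirected graphs on $X$ with positive edge weights, each with at least one edge and no loops. The *terminals* $K$ are the non-isolated vertices of $H$, and $k=|K|$.

Fix $1<p\le\infty$, let $1/p+1/q=1$, and write $\|\cdot\|=\|\cdot\|_p$. Let $e_G(S)$ be the weight of the edges leaving $S$, and put $\operatorname{len}_G=\sum_{xy}w_G(xy)\|x-y\|$. Define $e_H$ and $\operatorname{len}_H$ in the same way. When $e_H(S)>0$, the sparsity and the loss of $S$ are

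$$\Psi_{G,H}(S)=\frac{e_G(S)/\operatorname{vol}_G(X)}{e_H(S)/\operatorname{vol}_H(X)},\qquad \operatorname{loss}(S)=\frac{e_G(S)/\operatorname{len}_G}{e_H(S)/\operatorname{len}_H}.$$

With edges sampled in proportion to their weights, we have

$$\Psi_{G,H}(S)=\operatorname{loss}(S)\cdot\frac{\mathbb E_{xy\sim G}\|x-y\|}{\mathbb E_{xy\sim H}\|x-y\|}.$$

We use the parameters

$$L=2+2\lfloor\log_2\log_2k\rfloor,\qquad \beta=17\,(96L\ln k)^{1/q}.$$

Thus $\beta=O((\log k\log\log k)^{1-1/p})$, with an absolute implied constant.

### 2.1 The Embedding Approach

**Theorem 2.1.** *For every $X,G,H$ there is a rule with at most $k-1$ conditions whose box $B$ satisfies $e_H(B)>0$ and*

$$\Psi_{G,H}(B)\le4\beta\cdot\frac{\mathbb E_{xy\sim G}\|x-y\|}{\mathbb E_{xy\sim H}\|x-y\|}.$$

*A deterministic algorithm finds it using $\operatorname{poly}(n,d)$ arithmetic operations, including powers and logarithms.*

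For example, let $G$ be the star graph of a reference clustering, which joins each point to its centroid. Let $H$ be any graph on the centroids. Then $\operatorname{len}_G$ is the $k$-medians cost. The theorem gives a rule that makes at most $4\beta\operatorname{len}_G/\operatorname{len}_H$ mistakes per unit of separated demand. More generally, $G$ and $H$ may encode arbitrary must-link and cannot-link constraints.

The theorem comes from an embedding. Give each node $u$ of a threshold tree $T$ a *height* $D_u$, which is non-increasing away from the root and zero at the leaves. Let $d_T(x,y)$ be the height of the node separating $x$ from $y$, or zero if they share a leaf.

**Theorem 2.2.** *For every finite $X\subset\mathbb R^d$ and every $K\subset X$ with $|K|=k\ge2$, there is a random threshold tree with heights and at most $k$ leaves such that*

$$\mathbb E\,d_T(x,y)\le\beta\|x-y\|\quad\text{for all }x,y\in X,$$

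$$\mathbb E\,d_T(x,y)\ge\tfrac13\|x-y\|\quad\text{for all }x,y\in K.$$

All proofs are in Appendix A. The idea is that a cut which *might* be chosen at a high node already contributes to the expected distance of every pair it would separate. We record this contribution as credit. Lower nodes then draw only cuts whose credit is still insufficient. As a result, contributions from different scales accumulate in $q$-th powers instead of adding up.

### 2.2 Iterative Tree Construction

A *gap* $g$ of coordinate $j$ is the interval between two consecutive distinct values of that coordinate in $X$. It defines a coordinate cut. Write $|g|$ for its length and $|S|$ for the total length of a set $S$ of gaps. The gaps of coordinate $j$ that separate $x,y$ have total length $|x_j-y_j|$.

Consider a node containing $m$ terminals, and a gap $g$ with at least one of them on each side. The *light side* of $g$ is the side with fewer of these terminals, with ties going to the right. For a point $z$, let $m_g(z)$ count these terminals on the side of $z$, and put

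$$\gamma_g(z)=\ln\frac{m}{m_g(z)}.$$

This measures how much the cut shrinks the node containing $z$. The next lemma provides a nearly uniform density that is bounded in terms of this progress.

**Lemma 2.3.** *Let $S$ be a nonempty set of gaps of one coordinate, each with terminals of the node on both sides. There are explicit weights $f_g\in[0,1]$ such that $\sum_{g\in S}f_g|g|\ge|S|/4$ and, whenever $z$ is on the light side of $g\in S$,*

$$|S|\,f_g\le12L\sum_{g'\in S}f_{g'}|g'|\,\gamma_{g'}(z).$$

Each node $u$ holds a set of points $X_u$, containing $m_u$ terminals, and a *credit* $U_u(g)\ge0$ for every gap. The root holds $X$ and has zero credit. The credit of a pair is

$$M_u(x,y)=\sum_{g\text{ separates }x,y}|g|\,U_u(g).$$

A pair of terminals in $X_u$ is *open* if $M_u(x,y)<\|x-y\|/2$.

**Algorithm 1 (processing a node $u$).**

1. If no pair is open, make $u$ a leaf. Otherwise, choose a farthest open pair $s,t$. Set $D_u=D=\|s-t\|$ and $\delta_j=|s_j-t_j|$.
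2. If $p<\infty$, set $a_j=(\delta_j/D)^{p-1}$. If $p=\infty$, let $a$ be the indicator of one coordinate with $\delta_j=D$.
3. Let $S_j$ consist of the gaps of coordinate $j$ that separate $s,t$ and have $U_u(g)\le a_j$. Put $J=\{j:a_j>0,\ |S_j|\ge\delta_j/4\}$.
4. Apply Lemma 2.3 to each $S_j$ with $j\in J$. For $g\in S_j$, set $\pi(g)=a_jf_g|g|/Z$, where $Z$ normalizes $\pi$ to a probability distribution. All other gaps have probability zero.
5. For every gap, set $U^+(g)=U_u(g)+D\pi(g)/|g|$.
6. Split $u$ along a gap drawn from $\pi$. Give both children the credit $U^+$, and recurse.

Every split separates two terminals, so the tree has at most $k$ leaves and depth at most $k-1$. A pair that is open at a child was open at its parent, so the heights are non-increasing.

### 2.3 Computational Efficiency

There are fewer than $dn$ gaps and at most $k-1$ splits. The analysis gives an explicit upper potential for each edge of $G$ and an explicit lower potential for each edge of $H$. The deterministic algorithm replaces the random draw in Step 6 by the gap minimizing a fixed combination of these potentials. It then returns the node of smallest loss.

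## 3 Lens: What Determines the Loss

We now examine the effect of the norm, the length of the rule, and the demand graph.

### 3.1 Rules of Any Length

**Theorem 3.1.** *For every $d\ge1$ there are graphs $G,H$ on at most $2^{2d+1}$ points in $\mathbb R^d$ such that, for every $1<p\le\infty$, every box with $e_H>0$ has loss at least $d^{1-1/p}/36$.*

Hence the worst-case loss with at most $k$ terminals is $\Omega((\log k)^{1-1/p})$. The power of $\log k$ in Theorem 2.1 is therefore optimal for every $p$.

### 3.2 Short Rules

Let $p=2$. Denote by $\alpha_r(k)$ the supremum, over instances with at most $k$ terminals, of the smallest loss of a rule mentioning at most $r$ coordinates.

**Theorem 3.2.** *We have $\alpha_1(k)=\sqrt{k-1}$, and a single coordinate cut achieves the upper bound. For $1\le r\le k$,*

$$\sqrt{\frac{k-1}{8r}}\le\alpha_r(k)\le4\beta\sqrt{1+\frac{k-1}{r}}.$$

Thus a polylogarithmic loss requires rules with $k/\operatorname{polylog}k$ conditions, close to the length in Theorem 2.1.

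In the lower bound for $r=1$, the graph $G$ has one edge and all edges of $H$ have equal length. The direct two-graph version of (1) therefore also fails by a factor of $\sqrt{k-1}$.

### 3.3 Rank-One Demands

Following [5], call $H$ *rank one* if $w_H(xy)$ is proportional to $\nu(x)\nu(y)$ for a probability distribution $\nu$ on $X$. This covers the demand graphs that [1] associates with normalized cut, IMM and EMN.

**Theorem 3.3.** *If $p=2$ and $H$ is rank one, some rule has loss at most $16$.*

Taking $\nu$ proportional to the degrees of $G$ gives a box of normalized cut value at most

$$16\,\frac{\mathbb E_{\rm adj}\|x-y\|_2}{\mathbb E_{\rm all}\|x-y\|_2}.$$

This is a first-moment counterpart of (1), and it is less sensitive to a few long edges. The constant cannot be below $1$, as the case $G=H$ shows.

**Conclusion and limitations.** A two-graph geometric inequality with polylogarithmic loss holds for rules and fails for single thresholds. Our bounds for unrestricted rules differ by a factor of $(\log\log k)^{1-1/p}$, which we have not removed. Like (1), the guarantees are relative to edge lengths and not to the sparsest unrestricted cut. We have not evaluated the algorithm experimentally.

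## A Proofs

We repeatedly use the following standard averaging fact.

**Fact A.1.** *Give nonnegative weights to some subsets of $X$, and let $\rho(x,y)$ be the total weight of the subsets separating $x,y$. If $\sum_{xy}w_H(xy)\rho(x,y)>0$, then one of the subsets has loss at most*

$$\frac{\sum_{xy}w_G(xy)\rho(x,y)/\operatorname{len}_G}{\sum_{xy}w_H(xy)\rho(x,y)/\operatorname{len}_H}.$$

Indeed, the numerator and denominator are the same weighted sums of $e_G(S)/\operatorname{len}_G$ and $e_H(S)/\operatorname{len}_H$, respectively.

### A.1 Proof of Lemma 2.3

Let $\theta_g\in[1/k,1/2]$ be the fraction of the node's terminals on the light side of $g$. Classify the gaps by which side is light and by the integer $i\ge0$ for which

$$\eta^2<\theta_g\le\eta,\qquad \eta=2^{-2^i}.$$

There are at most $L$ classes. Set $f_g=0$ in every class of total length less than $|S|/(2L)$. The remaining classes have total length at least $|S|/2$.

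Fix a remaining class, with length $\ell$ and parameter $\eta$. Order its gaps toward the light side. A point on the light side of one gap is then on the light side of all earlier gaps. Lay the gaps end to end in this order, and rescale them to fill $[0,1]$. Let $f_g$ be the average, over the interval occupied by $g$, of the non-decreasing function

$$h(\xi)=\min\{1,\eta^{2-4\xi}\}.$$

Since $h=1$ on $[1/2,1]$, this class contributes at least $\ell/2$ to $\sum f_g|g|$. Summing over classes proves the first claim.

For the second claim, it suffices to consider a gap $g$ in a remaining class. Let $z$ be on its light side, and let $\xi$ be the right endpoint of the interval it occupies. Write $\Gamma=\sum_{g'\in S}f_{g'}|g'|\gamma_{g'}(z)$.

Every gap $g'$ of the class satisfies $\gamma_{g'}(z)\ge-\ln(1-\theta_{g'})\ge\eta^2$. Every gap of the class up to and including $g$ satisfies $\gamma_{g'}(z)\ge\ln(1/\eta)$. Therefore,

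$$\Gamma\ge\frac{\ell\eta^2}{2}\qquad\text{and}\qquad\Gamma\ge\ell\ln(1/\eta)\int_0^\xi h.$$

Since $h(0)=\eta^2$ and $h'\le4\ln(1/\eta)h$ almost everywhere,

$$\ell f_g\le\ell h(\xi)\le\ell\eta^2+4\ell\ln(1/\eta)\int_0^\xi h\le6\Gamma.$$

Now use $\ell\ge|S|/(2L)$. ∎

### A.2 Proof of Theorem 2.2

Fix an internal node $u$ and use the notation of Algorithm 1. For every $p$, the choice of $a$ gives

$$\sum_ja_j\delta_j=D,\qquad a_j^q=\frac{a_j\delta_j}{D}.\tag{2}$$

**The distribution is well defined.** A gap of coordinate $j$ that separates $s,t$ and lies outside $S_j$ has credit greater than $a_j$. Since the pair is open,

$$\sum_ja_j(\delta_j-|S_j|)\le M_u(s,t)<D/2.$$

Thus $\sum_ja_j|S_j|>D/2$. Coordinates outside $J$ contribute at most $D/4$ to this sum. Lemma 2.3 and (2) now give

$$D/16\le Z\le D.\tag{3}$$

Fix $x,y\in X_u$, and let $\sigma$ be the probability that the cut at $u$ separates them. A superscript $+$ denotes a quantity computed with $U^+$, which does not depend on the cut drawn. Step 5 gives

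$$M^+(x,y)=M_u(x,y)+D\sigma.\tag{4}$$

Let $V_j$ be the largest credit $U_u(g)$ among the gaps of coordinate $j$ separating $x,y$, or zero if there are none. By Hölder's inequality,

$$M_u(x,y)\le\sum_j|x_j-y_j|V_j\le\|x-y\|\,\|V\|_q.\tag{5}$$

The same inequality holds for $M^+$ and $V^+$. Put $\kappa=48\cdot17^qL$.

**Lemma A.2.** $\ \|V^+\|_q^q-\|V\|_q^q\le\kappa\,\mathbb E_{g\sim\pi}[\gamma_g(x)+\gamma_g(y)]$.

*Proof.* Consider a coordinate with $V_j^+>V_j$, and a gap $g$ attaining $V_j^+$. Its credit increased, so $j\in J$ and $g\in S_j$. Write $U=U_u(g)$. Then $U\le a_j$ and $U\le V_j$, and (3) gives $U^+(g)\le U+16a_jf_g$. By convexity and $f_g\in[0,1]$,

$$(V_j^+)^q-V_j^q\le(U+16a_jf_g)^q-U^q\le f_g\big((U+16a_j)^q-U^q\big)\le17^qa_j^qf_g.$$

By (2), (3) and $j\in J$, we have $a_j^q\le4a_j|S_j|/Z$. Since $g$ separates $x,y$, one of them, say $z$, lies on its light side. Lemma 2.3 yields

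$$a_j^qf_g\le48L\,\frac{a_j}{Z}\sum_{g'\in S_j}f_{g'}|g'|\gamma_{g'}(z)=48L\sum_{g'\in S_j}\pi(g')\gamma_{g'}(z).$$

Bound $\gamma_{g'}(z)$ by $\gamma_{g'}(x)+\gamma_{g'}(y)$ and sum over $j$. ∎

**The potentials.** For a pair in any node $u$, define

$$P_u(x,y)=\|x-y\|\big(\|V\|_q^q+2\kappa\ln m_u\big)^{1/q}-M_u(x,y).$$

It is nonnegative by (5). For a pair of terminals, also define

$$Q_u(x,y)=\tfrac13\max\{0,\ \|x-y\|-2M_u(x,y)\}.$$

After $u$ is split, let $P'$ and $Q'$ both equal $D$ if the pair was separated. Otherwise, let them be the potentials at the child containing the pair.

**Lemma A.3.** *For every pair in $X_u$, $\mathbb EP'\le P_u$. For every pair of terminals in $X_u$, $\mathbb EQ'\ge Q_u$.*

*Proof.* For $g$ in the support of $\pi$, put

$$A^g=\|V^+\|_q^q+\kappa\ln m_g(x)+\kappa\ln m_g(y),\qquad P^g=\|x-y\|(A^g)^{1/q}-M^+.$$

Both sides of $g$ contain a terminal, so $P^g\ge0$ by (5). If $g$ does not separate the pair, then $P'=P^g$. Hence $\mathbb EP'\le D\sigma+\mathbb EP^g$.

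Lemma A.2 says that $\mathbb EA^g\le\|V\|_q^q+2\kappa\ln m_u$. Jensen's inequality and (4) then give $\mathbb EP^g\le P_u-D\sigma$, proving the first claim.

If the pair of terminals is not open, then $Q_u=0$ and the second claim is immediate. If it is open, then $\|x-y\|\le D$, so $Q^+\le D/3$. By (4), we also have $Q^+\ge Q_u-2D\sigma/3$. Therefore,

$$\mathbb EQ'=D\sigma+(1-\sigma)Q^+\ge D\sigma+Q_u-\tfrac23D\sigma-\tfrac13D\sigma=Q_u.\qquad∎$$

Build the tree one split at a time. Let $P(x,y)$ and $Q(x,y)$ be the potentials at the current leaf containing the pair. Once the pair is separated, freeze both at the height of the separating node. By Lemma A.3, $P$ is a supermartingale and $Q$ is a submartingale, over at most $k-1$ steps. Initially,

$$P=(2\kappa\ln k)^{1/q}\|x-y\|=\beta\|x-y\|,\qquad Q=\tfrac13\|x-y\|.\tag{6}$$

In the final tree, $P\ge d_T$ because the potentials are nonnegative. Also $Q=d_T$, because no leaf contains an open pair. Taking expectations proves the theorem. ∎

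### A.3 Proof of Theorem 2.1

Give a partial tree the score

$$\frac{\sum_{xy}w_G(xy)P(x,y)}{\operatorname{len}_G}-4\beta\,\frac{\sum_{xy}w_H(xy)Q(x,y)}{\operatorname{len}_H}.$$

By (6), the initial score is $-\beta/3$. By Lemma A.3, a random split does not increase it in expectation. At each split, choose the gap in the support of $\pi$ that minimizes the new score. This takes polynomially many operations, since all the quantities have explicit formulas. The final score is negative, so

$$\frac{\sum_{xy}w_G(xy)d_T(x,y)}{\operatorname{len}_G}<4\beta\,\frac{\sum_{xy}w_H(xy)d_T(x,y)}{\operatorname{len}_H}.$$

In particular, the right side is positive.

For each non-root node $v$, give $X_v$ the weight $(D_{\operatorname{parent}(v)}-D_v)/2\ge0$. Suppose $x,y$ are separated at $u$. The nodes containing exactly one of them form two paths, from the children of $u$ down to leaves. The weights on each path sum to $D_u/2$. Thus the total weight separating any pair is its distance $d_T$.

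By Fact A.1, some $X_v$ has loss at most $4\beta$. Its path from the root is a rule with at most $k-1$ conditions. ∎

### A.4 Proof of Theorem 3.1

For $i=1,\dots,d$, let $\varphi_i(t)=\frac12\operatorname{dist}(t,2^{1-i}\mathbb Z)$. For $b\in\{0,1\}^d$, define a curve

$$c_b(t)=\big(t+b_i\varphi_i(t)\big)_{i=1}^d,\qquad t\in[0,1].$$

Every coordinate increases, with slope between $1/2$ and $3/2$. Let $X$ consist of the points $c_b(t)$ at the *grid times* $t\in2^{-d}\mathbb Z\cap[0,1]$. Then $|X|\le2^d(2^d+1)\le2^{2d+1}$.

The two graphs consist of unit-weight edges, and parallel edges add their weights.

- For every $b$, the graph $G$ joins the points of $c_b$ at consecutive grid times.
- For every $i$, every odd multiple $t$ of $2^{-i}$ in $[0,1]$, and every unordered pair $b,b'$ differing only in bit $i$, the graph $H$ joins $c_b(t)$ and $c_{b'}(t)$. This edge is parallel to axis $i$ and has length $2^{-i-1}$.

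Consequently,

$$\operatorname{len}_G\le\tfrac32\,2^dd^{1/p},\qquad\operatorname{len}_H=\sum_{i=1}^d2^{i-1}2^{d-1}2^{-i-1}=\frac{d\,2^d}{8}.$$

It suffices to show that $e_H(B)\le3e_G(B)$ for every box $B$.

By monotonicity, the grid times at which $c_b$ lies in $B$ form an interval $I_b$. Call $b$ *split* if $I_b$ is neither empty nor the whole grid. There are at most $e_G(B)$ split curves.

Consider a cut edge of $H$ with parameters $i,t$, where $c_b(t)\in B$ and $c_{b'}(t)\notin B$. Put $t^\pm=t\pm2^{-i}$. The two curves coincide at these times, because $\varphi_i(t^\pm)=0$. At least one of the following cases holds.

1. *Neither $c_b(t^-)$ nor $c_b(t^+)$ is in $B$.* Then $t\in I_b\subset(t^-,t^+)$, so $b$ is split. The time $t$ is the unique element of $I_b$ with the smallest denominator. Thus $b$ determines $t$, $i$ and the edge.

2. *The point $c_{b'}(t^-)$ is in $B$.* Then $b'$ is split, and the first grid time $t^*$ after $I_{b'}$ lies in $(t^-,t]$. By monotonicity, $c_{b'}(t^*)$ satisfies all lower bounds of $B$. For $j\ne i$, it also satisfies the upper bounds, since $c_{b'}(t^*)_j\le c_{b'}(t)_j=c_b(t)_j$. Hence $i$ is the unique coordinate in which this point violates a condition. The time $t$ is the least multiple of $2^{-i}$ that is at least $t^*$. Thus $b'$ determines the edge.

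3. *The point $c_{b'}(t^+)$ is in $B$.* This is symmetric to the second case, using the last grid time before $I_{b'}$.

Each split curve accounts for at most one edge in each case. Therefore $e_H(B)\le3e_G(B)$, and $\operatorname{loss}(B)\ge\frac13\operatorname{len}_H/\operatorname{len}_G\ge d^{1-1/p}/36$. ∎

### A.5 Proof of Theorem 3.2

Let $W$ be the span of the differences of terminals, with dimension $h\le k-1$. Let $\Pi$ be the orthogonal projection onto $W$, and put $\lambda_j=\Pi_{jj}=\|\Pi e_j\|^2$. Then

$$\sum_j\lambda_j=h,\qquad|v_j|=|\langle\Pi e_j,v\rangle|\le\sqrt{\lambda_j}\,\|v\|\quad\text{for }v\in W.\tag{7}$$

**Upper bound for one cut.** Give each gap $g$ of coordinate $j$ the weight $\sqrt{\lambda_j}\,|g|$. A pair with difference $v$ is separated by total weight $\sum_j\sqrt{\lambda_j}|v_j|\le\sqrt h\,\|v\|$. For a pair of distinct terminals, (7) shows that this weight is at least $\sum_jv_j^2/\|v\|=\|v\|$. Fact A.1 gives a coordinate cut of loss at most $\sqrt h$.

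**Lower bound for one feature.** Take the points $y_i=e_1+\dots+e_i$ in $\mathbb R^{k-1}$, for $0\le i<k$. Let $H$ be the path $y_0y_1\cdots y_{k-1}$, and let $G$ be the single edge $y_0y_{k-1}$. Every nontrivial rule on one coordinate cuts exactly one edge of each graph. Its loss is $\operatorname{len}_H/\operatorname{len}_G=\sqrt{k-1}$.

**Upper bound for $r$ features.** Sample $j_1,\dots,j_r$ independently with probabilities $\lambda_j/h$, and define

$$F(x)=\Big(x_{j_i}\sqrt{h/(r\lambda_{j_i})}\Big)_{i=1}^r.$$

Every $v$ satisfies $\mathbb E\|F(v)\|^2\le\|v\|^2$, and hence $\mathbb E\|F(v)\|\le\|v\|$.

For nonzero $v\in W$, put $Y=\|F(v)\|^2/\|v\|^2$. By (7), $Y$ has mean $1$ and is a sum of $r$ independent variables in $[0,h/r]$. Thus $\mathbb EY^2\le1+h/r$. Hölder's inequality gives $1=\mathbb EY\le(\mathbb E\sqrt Y)^{2/3}(\mathbb EY^2)^{1/3}$, so

$$\mathbb E\|F(v)\|\ge(1+h/r)^{-1/2}\|v\|.$$

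By averaging, some $F$ leaves $\operatorname{len}_H$ positive and multiplies $\operatorname{len}_G/\operatorname{len}_H$ by at most $\sqrt{1+h/r}$. Merge points with the same image and discard loops. If no edge of $G$ remains, any coordinate cut of $F(X)$ crossing $H$ has loss zero. Otherwise, apply Theorem 2.1 to $F(X)$. In both cases, the resulting box pulls back to a rule on at most $r$ original coordinates with the claimed loss.

**Lower bound for $r$ features.** Put $N=k-1$, $\theta=1/(2r)$ and $X=\{0,1\}^N$. Let $H$ be the unit-weight star joining $0$ to $e_1,\dots,e_N$. Let $\zeta$ have independent Bernoulli$(\theta)$ coordinates. In $G$, join $0$ to each $z\ne0$ with weight $\Pr[\zeta=z]$. Then $\operatorname{len}_H=N$ and $\operatorname{len}_G\le\sqrt{N\theta}$.

A nonempty box on at most $r$ coordinates fixes $a$ coordinates to one and $b$ coordinates to zero, where $a+b\le r$. Note that $(1-\theta)^r\ge1/2$.

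- If $a\ge2$, then $e_H=0$.
- If $a=1$, then $e_H=1$ and $e_G=\theta(1-\theta)^b\ge\theta/2$.
- If $a=0$, then $e_H=b$ and $e_G\ge b\theta(1-\theta)^{b-1}\ge b\theta/2$.

Thus $e_G\ge\theta e_H/2$ in every case, and the loss is at least $\frac{\theta}{2}N/\sqrt{N\theta}=\sqrt{N/(8r)}$. ∎

### A.6 Proof of Theorem 3.3

Put $\Delta=\mathbb E\|x-y\|$, where $x,y\sim\nu$ are independent. Some point $o$ satisfies $\mathbb E\|x-o\|\le\Delta$. Translate it to the origin.

Let $\omega$ be the measure on coordinate cuts $(j,\tau)$ with density $2|\tau|$ on each axis. Let $I(x)$ be the set of cuts between $0$ and $x$, so that $\omega(I(x))=\|x\|^2$. For $s>0$, draw a Poisson process of cuts with intensity $\omega/s^2$, and let $B_s$ be the cell containing the origin. This cell is a box.

Fix distinct $x,y$, and put $b=\omega(I(x)\cup I(y))$. The box $B_s$ separates them with probability

$$e^{-\|x\|^2/s^2}+e^{-\|y\|^2/s^2}-2e^{-b/s^2}.$$

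Give each nontrivial subset $S\subset X$ the weight $\pi^{-1/2}\int_0^\infty\Pr[B_s\cap X=S]\,ds$. Since $\int_0^\infty(1-e^{-a/s^2})\,ds=\sqrt{\pi a}$, the total weight separating $x,y$ is

$$\rho(x,y)=2\sqrt b-\|x\|-\|y\|.$$

Set $c=2b-\|x\|^2-\|y\|^2$. Writing $\sqrt b-\|x\|=(b-\|x\|^2)/(\sqrt b+\|x\|)$, and likewise for $y$, gives

$$\frac{c}{2\sqrt b}\le\rho(x,y)\le\frac{c}{\sqrt b}.$$

The quantity $c$ is the measure of the symmetric difference of $I(x)$ and $I(y)$. It therefore equals $\sum_j\big|\,x_j|x_j|-y_j|y_j|\,\big|$. The $j$-th term lies between $(x_j-y_j)^2/2$ and $2|x_j-y_j|\max\{|x_j|,|y_j|\}$. Also,

$$\sum_j\max\{x_j^2,y_j^2\}\le b\le(\|x\|+\|y\|)^2.$$

Combining these bounds with Cauchy–Schwarz gives

$$\frac{\|x-y\|^2}{4(\|x\|+\|y\|)}\le\rho(x,y)\le2\|x-y\|.$$

Another application of Cauchy–Schwarz, over independent $x,y\sim\nu$, yields

$$\mathbb E\rho(x,y)\ge\frac{\Delta^2}{4\,\mathbb E(\|x\|+\|y\|)}\ge\frac{\Delta}{8}.$$

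The numerator in Fact A.1 is thus at most $2$, and its denominator is at least $1/8$. Hence some box has loss at most $16$. ∎
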